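# How Much Structure Does Distributionally Robust Supervised Learning Need?

Claude

*Autonomous unpublished manuscript*

## Abstract

Distributionally robust supervised learning (DRSL) seeks classifiers that survive a change of the data distribution. With $f$-divergences and the 0-1 loss, it is known to collapse to empirical risk minimization. The standard remedy, group DRO, asks for a group label on every example and for many examples in every group. In this paper, we determine how much of this information is needed. We leave the groups unnamed and unrestricted, and assume only that the data arrive in *bags* of $m$ examples from a common group. For a Rényi ball of radius $\delta$ around the group prior, which covers the KL, Pearson and CVaR cases, we prove that the best excess robust risk attainable from many bags is $\Theta(\min\{1,\delta/m\})$. Group DRO stalls at order $1/\sqrt m$. With at most $S$ groups, the excess risk can be driven to zero if and only if $m\ge 2S-1$. We also give matching finite-sample bounds. For labeled groups with a known prior, we deduce that accuracy $\varepsilon$ takes $S^{1-\Theta(\varepsilon/\delta)}$ examples, far fewer than one per group. Finally, we give a closed-form objective that attains the optimal rate for the KL divergence.

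## 1 Introduction

A classifier is often deployed on a population whose composition differs from that of its training data. DRSL guards against this by minimizing the largest risk over a set of test distributions.

Hu et al. (2018) showed that this can be futile in classification. If the set is an $f$-divergence ball, the worst-case 0-1 risk is a monotone function of the ordinary risk, so DRSL has the same target as empirical risk minimization (ERM). They proposed to let only the prior over *latent categories* shift. Their method, now known as group DRO (Sagawa et al., 2020), is consistent when the categories are observed, fixed in number, and each sampled infinitely often.

These two results describe the extremes of knowing nothing and knowing everything about the categories. Much data lies in between. We may know that three photographs came from one camera, or that five documents came from one author, without knowing which cameras or authors are alike. How much robustness can such information buy?

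In this paper, we answer this question up to constant factors, for every nondegenerate VC class and with no assumption on the distributions within categories. Bags of $m$ examples permit excess risk of order $\delta/m$ and no better (Theorem 1). For $S$ categories, exact learning becomes possible at $m=2S-1$ (Theorem 2). Group DRO achieves neither guarantee (Theorem 3).

The learner behind our upper bounds estimates the *distribution* of the category risks without estimating the risk of any single category (Section 4). We establish its optimal convergence rate (Theorem 4), show that it needs a sample sublinear in the number of categories (Theorem 5), and derive a closed-form alternative for the KL divergence (Section 5). All proofs are in the appendices.

**Related work:** The sample complexity of unstructured DRSL was studied by Duchi and Namkoong (2021) and, for the 0-1 loss, by Aigner-Horev et al. (2026). Zhai et al. (2021) avoid the collapse by randomizing the classifier, while keeping the unstructured objective. Methods for unknown groups minimize that objective as an upper bound (Hashimoto et al., 2018), or assume that groups are clustered, simple or smooth in the features (Sohoni et al., 2020; Setlur et al., 2023; Duchi et al., 2023). For labeled groups, minimizing the largest of $S$ risks requires a sample linear in $S$ (Haghtalab et al., 2022; Soma et al., 2022). That problem corresponds to $\delta=\log S$, whereas Theorem 5 keeps $\delta$ fixed. Plug-in estimates of nested expectations have bias $O(1/\sqrt m)$ in general, and $O(1/m)$ under smoothness assumptions that we do not make (Gordy and Juneja, 2010; Hu, Chen and He, 2020).

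Technically, the closest work is on learning a population of binomial parameters. Tian et al. (2017) and Vinayak et al. (2019) obtained the rates $1/m$ and $1/\sqrt{m\log n}$ from $n$ individuals in the Wasserstein distance $W_1$. We follow their use of deconvolution and moment matching. Rigollet and Weed (2019) proved that $k$ equal moments imply $W_p=O(p/k)$, which gives the noiseless case of our Lemma 1 up to constants. The number $2S-1$ is the classical identifiability threshold for mixtures (Teicher, 1963; Vandermeulen and Scott, 2019). The exponent and the interpolation argument in Theorem 2 come from Heinrich and Kahn (2018) and Wu and Yang (2020). Hardness of recovering a mixture does not imply hardness of choosing a classifier. Our lower bounds establish the latter, including the sharp dependence on $\delta$.

## 2 Review of ARM and Structural ARM

Let $\mathcal H$ be a class of functions $\mathcal X\to\{+1,-1\}$ of VC dimension $d<\infty$. We assume that two of its members agree at one input and disagree at another, which is automatic if $|\mathcal H|\ge3$. The usual measurability conditions are assumed throughout.

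**Uncertainty sets:** For a random weight $w\ge0$ with $\mathbb Ew=1$, the Rényi divergence of order $\alpha\in[1,\infty]$ is
$$D_1(w)=\mathbb E[w\log w],\qquad D_\alpha(w)=\alpha'\log\|w\|_\alpha\quad(\alpha>1),$$
where $1/\alpha+1/\alpha'=1$. Define the worst-case mean
$$\rho(U)=\sup\{\mathbb E[wU]: w\ge0,\ \mathbb Ew=1,\ D_\alpha(w)\le\delta\}.$$
These constraint sets are $f$-divergence balls. Orders $1$, $2$ and $\infty$ give the KL ball, the Pearson ball of radius $e^\delta-1$, and the conditional value at risk (CVaR) at level $e^{-\delta}$.

We fix $\delta_0>0$ and allow any $\delta\ge\delta_0$. Unless stated otherwise, the constants in $\lesssim$, $\gtrsim$ and $\asymp$ depend only on $\alpha$ and $\delta_0$.

**Basic properties:** The functional $\rho$ is monotone and subadditive, and $\rho(a+bU)=a+b\rho(U)$ for $b\ge0$. By Jensen's inequality, it depends only on the law of $U$ and does not increase under conditional expectation. Conditioning on an event $A$ has divergence $\log(1/\Pr(A))$ at every order. Since $D_1\le D_\alpha$, the Donsker–Varadhan and Hölder inequalities give
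$$\rho(U)\le\lambda\delta+\lambda\log\mathbb Ee^{U/\lambda}\ \ (\lambda>0),\qquad \rho(U)\le e^{\delta/\alpha'}\|U_+\|_{\alpha'}\ \ (\alpha>1).\tag{1}$$
For $\alpha=1$ and bounded $U$, the infimum of the first bound over $\lambda$ equals $\rho(U)$ (Ben-Tal et al., 2013).

Write $\psi(t)=\rho(\mathrm{Bernoulli}(t))$, with $\psi(t)=1$ for $t\ge1$. By Eq. (1), for $0<t<1$,
$$\psi(t)\le\frac{\delta+1}{\log(1/t)},\qquad \psi(t)\le(e^\delta t)^{1/\alpha'}\ \ (\alpha>1).\tag{2}$$
For jointly distributed $U,V\in[0,1]$ and $g\ge0$,
$$|\rho(U)-\rho(V)|\le\rho(|U-V|)\le g+\psi\big(\Pr(|U-V|>g)\big).\tag{3}$$

**ARM:** In adversarial risk minimization, the weight may depend on the whole example. A classifier with error rate $\mathcal R(h)$ then has adversarial risk $\psi(\mathcal R(h))$. This is the collapse found by Hu et al. (2018).

**Structural ARM:** A *model* consists of a prior $p(z)$ on an arbitrary space of categories and conditionals $p(x,y\mid z)$. Let $\mathcal R_z(h)$ be the error rate of $h$ on category $z$. The structural adversarial risk is
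$$\mathcal R_{\text{s-adv}}(h)=\rho(\mathcal R_z(h)),\qquad z\sim p.$$
If every category has mass at least $e^{-\delta}$, this is the worst-group error. Its empirical counterpart, *structural AERM* or group DRO, substitutes the observed frequencies and error rates of the groups.

## 3 Analysis of DRSL with Hidden Latent Categories

**Bag setting:** A bag is generated by drawing $z\sim p$ and then $m$ independent examples from $p(x,y\mid z)$. The learner receives $n$ independent bags. It never sees $z$, and it is not told whether two bags share a category. The minimax excess risk is
$$\mathcal E(n,m)=\inf_{\widehat h}\ \sup_{\text{models}}\Big\{\mathbb E\,\mathcal R_{\text{s-adv}}(\widehat h)-\inf_{h\in\mathcal H}\mathcal R_{\text{s-adv}}(h)\Big\}.$$
We allow $\widehat h$ to lie outside $\mathcal H$ and to randomize its predictions, in which case $\mathcal R_z$ averages over that randomness. All our upper bounds are attained by deterministic members of $\mathcal H$.

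For $m=1$, the data cannot rule out that each example is its own category, in which case structural ARM is ARM. The bag size therefore measures how far we have moved from the collapse.

**The case of arbitrarily many categories:** Our main result quantifies the value of larger bags.

**Theorem 1.** *For every $\alpha\in[1,\infty]$, $\delta\ge\delta_0$ and $m\ge1$,*
$$\lim_{n\to\infty}\mathcal E(n,m)\asymp\min\Big\{1,\frac\delta m\Big\}.$$
*The limit is at most $48(\delta+3)/m$ for every $\alpha$.*

Appendix A contains the proof. Thus bags of size $\Theta(\delta/\varepsilon)$ are necessary and sufficient for a small excess risk $\varepsilon$. In particular, if all groups have mass at least $p_{\min}$, bags of size $O(\varepsilon^{-1}\log(e/p_{\min}))$ suffice to minimize the worst-group error to within $\varepsilon$. No group label is needed, even for validation.

**Remark 1 (Weaker divergences).** Suppose that $f(t)/t$ has a finite limit at infinity, as it does for the total variation and Hellinger divergences. Then the minimax excess risk for the $f$-divergence ball is at least a positive constant independent of $m$ and $n$ (Appendix A).

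**The case of finitely many categories:** Let $\mathcal E_S(n,m)$ be the minimax excess risk over models with at most $S$ categories, where $S\ge2$.

**Theorem 2.** *$\mathcal E_S(n,m)\to0$ as $n\to\infty$ if and only if $m\ge2S-1$. If $m\ge2S-1$ and $\alpha'<2S-1$, which includes the Pearson and CVaR cases, then*
$$\mathcal E_S(n,m)\asymp n^{-1/(4S-2)},$$
*with constants depending on $\alpha,\delta,S,m,d$.*

Appendix B contains the proof. For two hidden groups, triples suffice and pairs do not. The groups may overlap arbitrarily.

**Why not treat each bag as a group?** Let $K_h$ be the number of errors of $h$ in a bag. If structural AERM uses bags as groups, its objective converges to $\rho(K_h/m)$ as $n\to\infty$.

**Theorem 3.** *Every minimizer of $\rho(K_h/m)$ has excess risk at most $\sqrt{\delta/(2m)}$. Conversely, there is $c=c(\alpha,\delta)>0$ with the following property. For all large $m$, there are a model with two categories and a class of two classifiers for which the minimizer of $\rho(K_h/m)$ is the ordinary risk minimizer and has excess risk at least $c/\sqrt m$.*

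Appendix C contains the proof. The adversary spends its budget on bags that look bad by chance, so the collapse persists for differences between categories below the scale $1/\sqrt m$. On the same instances, Theorem 2 gives vanishing excess risk from three examples per bag.

## 4 DRSL with Deconvolved Category Risks

**Theoretical motivation:** The objective depends only on the law $\mu_h$ of $\mathcal R_z(h)$. For a law $\nu$ on $[0,1]$, write $B\nu=\int\mathrm{Bin}(m,u)\,\nu(du)$. Then $K_h$ has law $B\mu_h$, which determines the first $m$ moments of $\mu_h$. The next lemma shows that these moments locate even the rare categories on which an adversary concentrates.

**Lemma 1.** *Let $\mu,\nu$ be laws on $[0,1]$ and $k\ge1$. Suppose that $|\int Q\,d(\mu-\nu)|\le\epsilon$ for every polynomial $Q$ of degree at most $k$ with $|Q|\le1$ on $[0,1]$. Then their quantile coupling $(U,V)$ satisfies*
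$$\Pr(U-V>24r/k)\le6\cdot9^{-r}+k\epsilon/48\qquad(r=2,3,\dots),$$
*and*
$$|\rho(\mu)-\rho(\nu)|\le\frac{24(\delta+3)}k+\psi(k\epsilon).$$

Appendix D contains the proof. The exponential tail matters here. A bound $W_1=O(1/m)$ alone yields only $O(\delta/\log m)$ for KL and $O(e^\delta/m)$ for CVaR.

**Objective function:** Let $\widehat B_h$ be the empirical law of $K_h$ over the $n$ bags. Our learner is
$$\nu_h\in\arg\min_\nu\|B\nu-\widehat B_h\|_1,\qquad \widehat h\in\arg\min_{h\in\mathcal H}\rho(\nu_h).\tag{4}$$
Here $\nu$ ranges over laws on $[0,1]$, restricted to at most $S$ atoms for Theorem 2. The first minimum exists by compactness. We choose $\nu_h$ as a function of $\widehat B_h$, which takes finitely many values, so the second exists too.

**Convergence rate:** This learner is also optimal for finitely many small bags.

**Theorem 4.** *Let $a=1/(40\alpha')$ if $\alpha>1$, and $a=1/40$ if $\alpha=1$. If $\max\{m,d,e^\delta\}\le n^a$, then*
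$$\mathcal E(n,m)\asymp\begin{cases}\min\Big\{1,\ \dfrac\delta m+\dfrac\delta{\sqrt{m\log n}}\Big\},&\alpha>1,\\[3mm]\min\Big\{1,\ \dfrac\delta m+\dfrac\delta{\log n}\Big\},&\alpha=1.\end{cases}$$
*The learner in Eq. (4) attains both rates.*

Appendix E contains the proof. The full rate $\delta/m$ thus needs a number of bags exponential in $m$, and no learner avoids this cost.

**Implication for observed categories:** We now return to the sampling scheme of Hu et al. (2018): $N$ independent triples $(x,y,z)$, with $z\in\{1,\dots,S\}$ observed during training. Suppose the prior is known, and let $\mathcal E^{\rm obs}(N,S)$ be the minimax excess risk for the hardest prior.

**Theorem 5.** *Fix $\beta\in(0,1)$ and let $N=\lceil S^\beta\rceil$. As $S\to\infty$, both the lower and the upper limit of $\mathcal E^{\rm obs}(N,S)$ are*
$$\asymp\min\{1,\ \delta(1-\beta)\}.$$
*In contrast, for the uniform prior and any $N=o(S)$, the objective $\widehat{\mathcal R}_{\text{s-adv}}$ of structural AERM and the empirical error rate $\widehat{\mathcal R}$ satisfy*
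$$\sup_h\big|\widehat{\mathcal R}_{\text{s-adv}}(h)-\psi(\widehat{\mathcal R}(h))\big|\to0\quad\text{in probability.}$$

Appendix F contains the proof. For fixed small $\varepsilon$, the sample complexity is therefore $S^{1-\Theta(\varepsilon/\delta)}$. Under the uniform prior, almost all categories are unseen at that sample size, and group DRO has collapsed to ERM. The few categories that occur repeatedly carry enough information for robustness.

## 5 An Efficient Learning Algorithm

For the KL divergence, deconvolution can be replaced by a product. Let $\ell_1,\dots,\ell_m$ be the losses of $h$ on a bag, and define
$$J(h)=\inf_{c\ge1}\Big\{\Big(e^\delta\,\mathbb E\prod_{i=1}^m(c+\ell_i)\Big)^{1/m}-c\Big\}.\tag{5}$$

**Theorem 6.** *Let $\alpha=1$ and $\delta\le m$. For any loss with values in $[0,1]$, with $\mathcal R_{\text{s-adv}}$ defined by that loss,*
$$-\frac{\delta+2}m\le J(h)-\mathcal R_{\text{s-adv}}(h)\le\frac{5\delta}m.$$
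*For the 0-1 loss, minimizing the empirical version of Eq. (5), after truncating each bag to $\min\{m,\lceil\frac14\log n\rceil\}$ examples, attains the rate of Theorem 4 under its conditions.*

Appendix G contains the proof.

**Computational complexity:** For fixed $c$, we must minimize $\mathbb E\prod_i(c+\ell_i)=\mathbb E(c+\mathcal R_z)^m$. This is convex in the model parameter whenever the loss is. Each bag gives the unbiased gradient
$$\sum_{i=1}^m\Big(\prod_{j\ne i}(c+\ell_j)\Big)\nabla\ell_i,$$
whose weights take $O(m)$ time to compute. What remains is a one-dimensional search over $c$.

The weight of an example depends only on the *other* losses in its bag. This removes the mechanism behind the collapse, in which each example is weighted by its own loss. When a surrogate loss is used, the guarantee concerns that surrogate.

## 6 Conclusion

We determined how much structure DRSL needs to escape its collapse to ERM. Bags of $m$ examples from a common hidden category give excess risk of order $\delta/m$, and bags of $2S-1$ examples give consistency for $S$ categories. Both statements are tight, and group DRO misses both. Our results assume that examples in a bag are independent given their category. Dependent bags, and unknown priors in Theorem 5, remain to be studied.

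## A Proof of Theorem 1

The limit exists because $\mathcal E(n,m)$ is non-increasing in $n$.

We need two facts about polynomials. If $Q$ has degree at most $k$ and $|Q|\le1$ on $[-1,1]$, then
$$|Q(x+\zeta)|\le\exp\big(k|\zeta|/\sqrt{1-x^2}\big)\qquad(x\in(-1,1),\ \zeta\in\mathbb C).\tag{6}$$
This follows from Bernstein's bound $|Q(\cos(a+ib))|\le e^{k|b|}$ and the identity
$$|\cos(a+ib)-x|^2=(\cos a-x\cosh b)^2+(1-x^2)\sinh^2b.$$
Next, for polynomials of degree at most $r$, Lagrange interpolation gives
$$Q(1)=\sum_{j=0}^r l_jQ(-j/r),\qquad\sum_j|l_j|\le\sum_j\frac{(2r)^r}{j!(r-j)!}=\frac{(4r)^r}{r!}\le11^r.\tag{7}$$

**Upper bound:** Let $\Delta_n=\sup_h\|\widehat B_h-B\mu_h\|_1$. By Sauer's lemma, the events $\{K_h\in A\}$, with $A\subseteq\{0,\dots,m\}$, have at most $2^{m+1}(nm+1)^d$ traces on $n$ bags. Symmetrization and the maximal inequality for finite classes give, in every model,
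$$\mathbb E\Delta_n\le4\sqrt{2\big(m+1+d\log(nm+1)\big)/n}.\tag{8}$$
The definition in Eq. (4) implies
$$\|B\nu_h-B\mu_h\|_1\le2\Delta_n,\qquad \text{excess risk of }\widehat h\le2\sup_h|\rho(\nu_h)-\rho(\mu_h)|.\tag{9}$$

**Lemma 2.** *If $Q$ has degree at most $k$, where $1\le k\le m$, and $|Q|\le1$ on $[0,1]$, then*
$$\Big|\int Q\,d(\mu-\nu)\Big|\le e^{4k^2/m}\sqrt{2\|B\mu-B\nu\|_1}.$$

*Proof.* Fix $u\in(0,1)$ and put $\sigma^2=u(1-u)$. Let $e_j$ be the $j$th elementary symmetric polynomial. For $\ell\in\{0,1\}^m$, define
$$\widehat Q=\sum_{j=0}^k\frac{Q^{(j)}(u)}{j!}\binom mj^{-1}e_j(\ell_1-u,\dots,\ell_m-u).$$
This is a function of $\sum_i\ell_i$, and its mean under independent $\mathrm{Bernoulli}(v)$ variables is $Q(v)$ for every $v$. By completeness of the binomial family, $\widehat Q$ does not depend on $u$.

Eq. (6) gives $|Q(u+\zeta)|\le e^{k|\zeta|/\sigma}$. For $j\ge1$, Cauchy's estimate at radius $j\sigma/k$ yields $|Q^{(j)}(u)|\sigma^j/j!\le(ek/j)^j$. Under $\mathrm{Bernoulli}(u)$ the summands of $\widehat Q$ are orthogonal, so
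$$\mathbb E_u\widehat Q^2\le1+\sum_{j=1}^k\Big(\frac{ek}j\Big)^{2j}\Big(\frac jm\Big)^j\le\exp(e^2k^2/m).$$
This extends to $u\in\{0,1\}$ by continuity. The Cauchy–Schwarz inequality with respect to the measure $|B\mu-B\nu|\le B\mu+B\nu$ proves the claim. ∎

Apply Lemma 1 with $k=m$ and $\epsilon=2e^{4m}\sqrt{\Delta_n}$. By Eqs. (2) and (8), $\mathbb E\psi(m\epsilon)\to0$ uniformly over models. Eq. (9) now gives the bound $48(\delta+3)/m$. The excess risk is also at most $1$.

**Lower bound:** We first reduce testing to classification. As in Duchi and Namkoong (2021), the point is to make the robust risk linear in the learner's decision.

**Lemma 3.** *Let $\mu,\nu$ be laws on $[-1,1]$ with equal first $L$ moments and $\rho(\mu)-\rho(\nu)=\gamma>0$. For each $s\in(0,1]$, there are two models, with categories distributed as $\mu$ and $\nu$, on one of which any given learner has expected excess risk at least*
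$$\frac{s\gamma}{24}(1-\mathrm{TV}).$$
*Here $\mathrm{TV}$ is the total variation distance between the two laws of the data. Relative to a common probability measure, the densities $f_\mu,f_\nu$ of one bag are at least $(1-s)^m$ and satisfy*
$$\|f_\mu-f_\nu\|_2^2\le4\sum_{j=L+1}^m\binom mj s^{2j}.\tag{10}$$

*Proof.* After renaming labels, there are $h,h'\in\mathcal H$ and inputs $x_0,x_1$ with $h(x_0)=h'(x_0)=h(x_1)=+1$ and $h'(x_1)=-1$. Let $c=(\rho(\mu)+\rho(\nu))/2$. Index categories by $V=s(X-c)/2\in[-s,s]$, where $X\sim\mu$ or $X\sim\nu$. Then $\rho(V)=\pm s\gamma/4$, respectively. In category $v$, give the examples
$$(x_0,+1),\quad(x_0,-1),\quad(x_1,+1),\quad(x_1,-1)$$
the probabilities $(3-v)/6$, $(1+v)/6$, $(1-v)/6$ and $(1+v)/6$.

Predicting $+1$ at $x_0$ is optimal in every category. A classifier that predicts $+1$ at $x_1$ with probability $\lambda$ therefore has category risk at least $(1+\lambda v)/3$, and robust risk at least $(1+\lambda\rho(V))/3$. Equality holds for $h$ and $h'$, with $\lambda=1$ and $\lambda=0$. The excess risk is thus at least $\lambda s\gamma/12$ in the first model and $(1-\lambda)s\gamma/12$ in the second. Averaging the two expectations proves the first claim.

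Relative to category $0$, an example from category $v$ has density $1+v\chi$, where $\chi$ has mean zero and $|\chi|\le1$. A bag has density
$$\mathbb E_V\prod_i(1+V\chi_i)=\sum_j\mathbb E[V^j]\,e_j(\chi_1,\dots,\chi_m).$$
The $e_j$ are orthogonal with squared norms at most $\binom mj$, which proves the remaining claims. ∎

If $L\ge m$, then $\mathrm{TV}=0$. The next lemma therefore completes the proof of Theorem 1.

**Lemma 4.** *For every $m\ge1$, there are laws $\mu,\nu$ on $[-1,1]$ with equal first $m$ moments and $\rho(\mu)-\rho(\nu)\gtrsim\min\{1,\delta/m\}$.*

*Proof.* To *dilute* a law by $\epsilon$ means to give it weight $\epsilon$ and put the remaining mass at $0$. Diluting two laws equally preserves equality of moments. Put $\epsilon_0=1-e^{-\delta_0/2}$. After dilution by $\epsilon\le\epsilon_0$, conditioning on $\{X\ge0\}$ has divergence at most $\delta/2$.

*Case 1: $\alpha=1$.* In Eq. (7) with $r=m$, move the terms with negative $l_j$ to the left and normalize. This gives laws with equal first $m$ moments. The first has mass at least $11^{-m}$ at $1$, and the second is supported on $[-1,0]$. Dilute them by $\epsilon_0$ to obtain $\mu,\nu$. Then $\rho(\nu)\le0$.

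Mix the conditionals of $\mu$ on $\{X=1\}$ and $\{X\ge0\}$ with weights $\theta$ and $1-\theta$. By convexity, the divergence is at most $\theta\log(11^m/\epsilon_0)+\delta/2$, while the mean is at least $\theta$. Hence
$$\rho(\mu)\ge\min\Big\{1,\frac{\delta}{2\log(11^m/\epsilon_0)}\Big\}.$$

*Case 2: $\alpha>1$.* Set $t=1-e^{-\delta_0/(2\alpha')}$, $A=4/t$ and $g=\min\{1,\delta/(88m)\}$. Define
$$u(x)=\min\{1,(2x/g-1)_+\},\qquad v(x)=(Ax_+/g)^{\alpha'}.$$
Let $b$ be the maximum of $\int u\,d\mu_0-\int v\,d\nu_0$ over laws on $[-1,1]$ with equal first $m$ moments. We claim that $b\ge c_2e^{-\delta}$ for some $c_2=c_2(\alpha,\delta_0)\in(0,1]$.

We may assume $b<1$. Taking both laws to be the point mass at $0$ shows $b\ge0$. By Sion's minimax theorem,
$$b=\inf_{\deg Q\le m}\Big\{\max_{[-1,1]}(u-Q)+\max_{[-1,1]}(Q-v)\Big\}.$$
So for any $b'\in(b,1]$, there is such a $Q$ with $u\le Q\le v+b'$.

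Let $l$ be the largest odd integer with $l\le1/g$, and let $G(x)=T_l(x)/(lx)$, where $T_l$ is the Chebyshev polynomial. Since $|T_l(\sin\vartheta)|=|\sin l\vartheta|$ and $1/3\le lg\le1$, we have $|G(x)|\le\min\{1,3g/|x|\}$ on $[-1,1]$ and $|G(g)|\ge2/\pi$. Put $j=\lceil\alpha'\rceil$. The polynomial $F=QG^j$ has degree at most $m+j/g$ and satisfies
$$|F|\le1+(3A)^{\alpha'}\text{ on }[-1,1],\qquad|F|\le b'\text{ on }[-1,0],\qquad|F(g)|\ge c_1:=(2/\pi)^j.$$
By Eq. (6), on the complex disc $|\zeta|\le22g$ we have
$$|F|\le M:=(1+(3A)^{\alpha'})\,e^{22j+22mg}.$$
The degree-$r$ Taylor polynomial of $F$ at $0$ is therefore within $M22^{-r}/21$ of $F$ on $[-g,g]$. Applying Eq. (7), rescaled by $g$, to this Taylor polynomial gives
$$c_1\le11^rb'+(11^r+1)M22^{-r}/21\le11^rb'+M2^{-r}.$$
With $r=\lceil\log_2(2M/c_1)\rceil$, we obtain
$$b'\ge\frac{c_1}2\Big(\frac{c_1}{4M}\Big)^4=:c_2e^{-88mg}\ge c_2e^{-\delta}.$$
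Letting $b'\downarrow b$ proves the claim.

A maximizing pair satisfies $\mu_0([g/2,1])\ge c_2e^{-\delta}+\int v\,d\nu_0$. Dilution by a suitable $\epsilon\le\epsilon_0$ thus gives $\mu,\nu$ with
$$\mu([g/2,1])=\eta:=\epsilon_0c_2e^{-\delta},\qquad\int v\,d\nu\le\eta.$$
Let $\kappa=e^{\delta/\alpha'}$ and $\theta=t\kappa\eta^{1/\alpha'}=t(\epsilon_0c_2)^{1/\alpha'}\le1$. Mix the conditionals of $\mu$ on $\{X\ge g/2\}$ and $\{X\ge0\}$ with weights $\theta$ and $1-\theta$. The resulting density has $L_\alpha$ norm at most $t\kappa+\sqrt\kappa\le\kappa$, so it is feasible and $\rho(\mu)\ge\theta g/2$. On the other hand, Eq. (1) gives $\rho(\nu)\le\kappa g\eta^{1/\alpha'}/A=\theta g/4$. ∎

**Proof of Remark 1:** Lemma 3 uses only properties of $\rho$ that hold for every $f$-divergence ball. Dilute the pair of Case 1 by $\epsilon\to0$, and take $w=1-\theta+\theta\mathbf 1\{X=1\}/\mu(\{1\})$. Then
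$$\mathbb E[wX]\to\theta,\qquad\mathbb Ef(w)\to f(1-\theta)+\theta\lim_{t\to\infty}f(t)/t.$$
The second limit is below $\delta$ for some $\theta>0$ depending only on $f$ and $\delta$. Thus $\gamma\ge\theta/2$ is attainable for every $m$. ∎

## B Proof of Theorem 2

Constants here may depend on everything except $n$ and the model.

**Upper bound:** Let $m\ge2S-1$. By the trace count before Eq. (8), the events $\{K_h\in A\}$ form a VC class. The expected uniform deviation over a class of VC dimension $D$ is $O(\sqrt{D/n})$ (Devroye and Lugosi, 2001), so $\mathbb E\Delta_n\le Cn^{-1/2}$. Expanding in the Bernstein basis and using equivalence of norms gives
$$\Big|\int Q\,d(\mu_h-\nu_h)\Big|\le C\Delta_n\max_{[0,1]}|Q|\qquad(\deg Q\le m).$$

List the at most $2S$ atoms of $\mu_h$ and $\nu_h$ in increasing order, and fix a gap of length $u$ between consecutive atoms. Let $Q$ interpolate the value $0$ at atoms to its left and $1$ at atoms to its right. A divided difference of order $i\ge1$ on consecutive atoms vanishes unless they straddle the gap. By induction, it is at most $(2/u)^i$ in absolute value. Newton's formula gives $|Q|\le2(2/u)^{2S-1}$ on $[0,1]$.

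In the quantile coupling $(U,V)$, the gap separates $U$ from $V$ with probability $|\int Q\,d(\mu_h-\nu_h)|$. If $|U-V|>g$, some separating gap is longer than $g/(2S)$. Therefore
$$\Pr(|U-V|>g)\le C\Delta_n\,g^{-(2S-1)}.$$
Eqs. (3) and (9) give consistency for every $\alpha$. If $\alpha'<2S-1$, integrating the tail gives $\|U-V\|_{\alpha'}\le C\Delta_n^{1/(2S-1)}$. Eq. (1) and Jensen's inequality yield the stated rate.

**Lower bound:** For nodes $t_1<\dots<t_{2S}$ in $[-1,1]$, the alternating weights $1/\prod_{j\ne i}(t_i-t_j)$ annihilate all polynomials of degree at most $2S-2$. Their normalized positive and negative parts are laws $\mu,\nu$ with $S$ atoms each and equal first $2S-2$ moments.

As $t_{2S}\downarrow t_{2S-1}$, only the last two weights diverge. We can therefore fix nodes for which each law has mass at least $e^{-\delta}$ at its largest atom. Then $\rho(\mu)-\rho(\nu)=t_{2S}-t_{2S-1}>0$.

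For $m\le2S-2$, Lemma 3 with $s=1$ gives a positive lower bound for all $n$. For $m\ge2S-1$ and $s\le1/2$, it bounds the $\chi^2$ divergence between the laws of one bag by $4^{m+1}s^{4S-2}$. With $s=cn^{-1/(4S-2)}$ and $c$ small, the KL divergence for $n$ bags is at most $1/2$. Pinsker's inequality gives $\mathrm{TV}\le1/2$, and Lemma 3 concludes. ∎

## C Proof of Theorem 3

Convergence of the empirical objective to $\rho(K_h/m)$ follows from Eqs. (3) and (8). Since $\mathbb E[K_h/m\mid z]=\mathcal R_z(h)$, Eq. (1) and Hoeffding's lemma give
$$0\le\rho(K_h/m)-\mathcal R_{\text{s-adv}}(h)\le\inf_{\lambda>0}\Big\{\lambda\delta+\frac1{8m\lambda}\Big\}=\sqrt{\frac\delta{2m}}.$$
This proves the upper bound.

For the converse, let the category $z$ be a uniform sign, and put $\kappa=\rho(z)>0$. Two classifiers as in Lemma 3 realize all four joint error patterns. For fixed $s>0$ and large $m$, we can therefore arrange
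$$\mathcal R_z(h)=\frac12+\frac{sz}{\sqrt m},\qquad\mathcal R_z(h')=\frac12+\frac{s\kappa}{2\sqrt m}.$$
Then $h$ minimizes the ordinary risk and has excess robust risk $s\kappa/(2\sqrt m)$.

Let $G$ be an independent standard normal variable. The variables $\sqrt m(K/m-1/2)$ for $h$ and $h'$ are uniformly sub-Gaussian, and converge in law to $G/2+sz$ and $G/2+s\kappa/2$. Their $\rho$ values converge too. Indeed, in an almost surely convergent coupling $X_m\to X$, uniform integrability gives $\mathbb Ee^{|X_m-X|/\lambda}\to1$. By Eq. (1), $\limsup\rho(|X_m-X|)\le\lambda\delta$ for every $\lambda>0$.

Represent $z$ as the sign of another standard normal variable $G'$, so that $z=\mathbb E[\sqrt{\pi/2}\,G'\mid z]$. Then
$$\rho(G/2+sz)\le\rho\big(G/2+s\sqrt{\pi/2}\,G'\big)\le\tfrac12(1+\pi s^2)\rho(G).$$
For $s<\kappa/(\pi\rho(G))$, this is strictly below $\rho(G/2+s\kappa/2)$. Thus $h$ is selected for all large $m$. ∎

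## D Proof of Lemma 1

Fix an integer $r\ge2$, and put $l=\lceil k/r\rceil$ and $g=12r/k\ge12/l$. Let $\Xi\in[-\pi,\pi]$ have density proportional to the Jackson-type kernel
$$\Big(\frac{\sin(l\vartheta/2)}{l\sin(\vartheta/2)}\Big)^{2r}.$$
This is an even trigonometric polynomial of degree $r(l-1)\le k$. The ratio in parentheses is at least $\pi/4$ for $|\vartheta|\le1/l$, and at most $\pi/(l|\vartheta|)$ in absolute value on $[-\pi,\pi]$. The density is therefore at most $(l/2)(4/(l|\vartheta|))^{2r}$, and
$$\mathbb E(|\Xi|-g)_+\le l\int_{12/l}^\infty\vartheta\Big(\frac4{l\vartheta}\Big)^{2r}d\vartheta=\frac{144\cdot9^{-r}}{l(2r-2)}\le6g\,9^{-r}.$$

Let $\phi:\mathbb R\to\mathbb R$ be non-decreasing and 1-Lipschitz, and write $u(\vartheta)=(1-\cos\vartheta)/2$. The formula
$$Q(u(\vartheta))=\mathbb E\,\phi\big(u(\vartheta+\Xi)-g/2\big)$$
defines a polynomial $Q$ of degree at most $k$, with oscillation at most $1$ on $[0,1]$. Since $|u(\vartheta+\Xi)-u(\vartheta)|\le|\Xi|/2$,
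$$\phi(u-g)-3g\,9^{-r}\le Q(u)\le\phi(u)+3g\,9^{-r}.$$
The hypothesis of the lemma then gives
$$\mathbb E\phi(U-g)-\mathbb E\phi(V)\le6g\,9^{-r}+\epsilon/2.$$

Choose $\phi'$ to be the indicator of $\{t:\Pr(U-g>t)>\Pr(V>t)\}$. In the quantile coupling, the events $\{U-g>t\}$ and $\{V>t\}$ are nested. The left side therefore equals
$$\int\Pr(V\le t<U-g)\,dt=\mathbb E(U-V-g)_+.$$
Markov's inequality gives $\Pr(U-V>2g)\le6\cdot9^{-r}+\epsilon/(2g)$, which implies the first claim.

Represent the law of $(U-V)_+$ by a non-increasing function $D(\xi)$ of a uniform variable $\xi\in(0,1)$. If $\xi>k\epsilon$ and $D(\xi)>24r/k$, the first claim gives $\xi\le6\cdot9^{-r}+\xi/48$, so $\xi<9^{1-r}$. This is impossible for $r=\lfloor\log_9(1/\xi)\rfloor+2$. Hence
$$D(\xi)\le\frac{24}k\big(2+\log_9(1/\xi)\big)+\mathbf 1\{\xi\le k\epsilon\}.$$
Eq. (1) with $\lambda=2$ gives $\rho(\log(1/\xi))\le2\delta+2\log2\le(\delta+1)\log9$. Therefore
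$$\rho(\mu)-\rho(\nu)\le\rho(D)\le24(\delta+3)/k+\psi(k\epsilon).$$
Exchanging $\mu$ and $\nu$ completes the proof. ∎

## E Proof of Theorem 4

**Upper bound:** Eq. (8) gives $\mathbb E\Delta_n\lesssim n^{-2/5}$. So $\Delta_n\le n^{-1/5}$ except on an event of probability $\lesssim n^{-1/5}\le1/m$, whose contribution is absorbed in the rate.

Take $k=\min\{m,\lceil\sqrt{m\log n}/20\rceil\}$, so that $4k^2/m\le8+(\log n)/50$. Off the exceptional event, Lemma 2 verifies the hypothesis of Lemma 1 for every $h$, with
$$k\epsilon\lesssim n^{1/40+1/50-1/10}\le n^{-1/20}.$$
By Eq. (9), the excess risk is then
$$\lesssim\frac\delta m+\frac\delta{\sqrt{m\log n}}+\psi(Cn^{-1/20}).$$
For $\alpha>1$, Eq. (2) bounds the last term by a constant times $n^{(a-1/20)/\alpha'}\le n^{-a}\le1/m$. For $\alpha=1$, the last term is $\lesssim\delta/\log n$, and $2/\sqrt{m\log n}\le1/m+1/\log n$.

**Lower bound:** Theorem 1 supplies the term $\min\{1,\delta/m\}$. Put $L=\lceil\log n\rceil$, so that $\delta\le L\le2\log n$. If $L\ge m$, nothing more is needed.

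If $L<m$, take the pair from Lemma 4 with $L$ equal moments, for which $\gamma\gtrsim\delta/L$. Apply Lemma 3 with $s=e^{-2}\sqrt{L/m}$. For $j>L$, we have $\binom mj s^{2j}\le e^{-3j}$. By Eq. (10), the total variation distance is at most $1/(4n)$ for one bag, and hence at most $1/4$ for the sample. Therefore
$$\mathcal E(n,m)\gtrsim s\gamma\gtrsim\delta/\sqrt{m\log n}.$$

For $\alpha=1$, let $\nu$ be the point mass at $0$ and let $\mu=\mathrm{Bernoulli}(1/(2n))$. Mixing $\mu$ with the point mass at $1$ shows that $\rho(\mu)\ge\min\{1,\delta/\log(2n)\}$. Coupling the categories of the $n$ bags shows that $\mathrm{TV}\le1/2$. Lemma 3 with $s=1$ gives the term $\delta/\log n$. ∎

## F Proof of Theorem 5

**Upper bound:** Let $m$ be the largest integer strictly below $1/(1-\beta)$, so that $1/m\le2(1-\beta)$. Fix $n$ and $\epsilon\in(0,1/2)$. Split category $z$ into $\lfloor Sp(z)/\epsilon\rfloor$ cells of mass $\epsilon/S$ and a remainder, assigning its examples to these parts at random. The remainders have total mass at most $\epsilon$, and the number $S'$ of cells lies in $[S,S/\epsilon]$.

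The expected number of cells with at least $m$ examples has order $S(N/S)^m\to\infty$. These events are pairwise negatively correlated, because the counts are multinomial. By Chebyshev's inequality, at least $n$ such cells exist with probability tending to one. Choose $n$ of them uniformly at random and keep the first $m$ examples of each.

By symmetry, the chosen cells form a uniform sample without replacement. Up to total variation $n^2/S'+o(1)$, we thus have $n$ independent bags from a model whose prior is within total variation $\epsilon$ of $p$. By Eq. (3), this change of prior changes any excess risk by at most $2\psi(\epsilon)$. Apply the learner in Eq. (4), and let $S\to\infty$, then $n\to\infty$, then $\epsilon\to0$. Appendix A gives the bound $96(\delta+3)(1-\beta)$.

**Lower bound:** Use the uniform prior and put $m=\lceil1/(1-\beta)\rceil\le2/(1-\beta)$. The probability that some category occurs more than $m$ times is at most $S(N/S)^{m+1}\to0$.

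Take the pair from Lemma 4 and the construction of Lemma 3 with $s=1$. Draw the parameters $V_1,\dots,V_S$ of the categories independently from one of the two laws of $V$. Given any category sequence in which no category occurs more than $m$ times, the data have the same law in both cases.

The empirical law of $V_1,\dots,V_S$ converges weakly almost surely. By Eq. (3), after rescaling, its $\rho$ value converges to $\pm\gamma/4$. The risk calculation in Lemma 3 then shows that the excess risk, averaged over the two cases, is at least $\gamma/24-o(1)$. Here $\gamma\gtrsim\min\{1,\delta(1-\beta)\}$.

**Collapse of structural AERM:** Choose a training example uniformly at random. Then $\widehat{\mathcal R}_{\text{s-adv}}(h)$ is $\rho$ of the average loss in that example's category, while $\psi(\widehat{\mathcal R}(h))$ is $\rho$ of its own loss. These two losses coincide unless the example shares its category with another. The fraction $F$ of such examples has mean at most $N/S\to0$. By Eq. (3), the two objectives differ by at most $\psi(F)$ for every $h$. ∎

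## G Proof of Theorem 6

Write $U=\mathcal R_z(h)$. By conditional independence, the expression in braces in Eq. (5) equals $J_c=e^{\delta/m}\|c+U\|_m-c$.

**Upper bound on $J$:** Given $\epsilon>0$, choose $\lambda>0$ with $\lambda\delta+\lambda\log\mathbb Ee^{U/\lambda}\le\rho(U)+\epsilon$. Put
$$\lambda'=\lambda+2/m,\qquad\eta=\lambda'\log\mathbb Ee^{U/\lambda'}\in[0,1],\qquad c=m\lambda'-\eta\ge1.$$
Since $\lambda\log\mathbb Ee^{U/\lambda}$ is non-increasing in $\lambda$,
$$\eta+\lambda'\delta\le\rho(U)+\epsilon+2\delta/m\le3+\epsilon.$$
Moreover, $c+U\le m\lambda'e^{(U-\eta)/(m\lambda')}$, so $\|c+U\|_m\le m\lambda'$. Using $e^x-1\le x+x^2$ on $[0,1]$,
$$J_c\le\eta+\lambda'\delta(1+\delta/m)\le\rho(U)+\epsilon+(5+\epsilon)\delta/m.$$
Let $\epsilon\to0$.

**Lower bound on $J$:** Fix $c\ge1$, and put
$$b=\|c+U\|_m\ge1,\qquad\eta=b-c\in[0,1],\qquad Y=(U-\eta)/b,\qquad L=\log(1+Y).$$
Then $\mathbb Ee^{mL}=1$, $|Y|\le1/b$ and $J_c\ge\eta+b\delta/m$. From $e^L-1\le Le^L$,
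$$Y\le L+|L|/b=(1-1/b)L+(2/b)L_+.$$
Eq. (1) with $\lambda=1/m$ gives $\rho(L)\le\delta/m$ and $\rho(L_+)\le(\delta+\log2)/m$. Hence
$$\rho(U)=\eta+b\rho(Y)\le\eta+\frac{(b-1)\delta+2(\delta+\log2)}m\le J_c+\frac{\delta+2}m.$$

**Empirical version:** For the 0-1 loss, $\prod_i(c+\ell_i)=c^m(1+1/c)^{K_h}$. The map $x\mapsto x^{1/m}$ is $(1/m)$-Lipschitz on $[1,\infty)$. Therefore, for all $h$ and $c\ge1$, the empirical value $\widehat J_c$ satisfies
$$|\widehat J_c-J_c|\le\frac{ec}m\big((1+1/c)^m-1\big)\Delta_n\le e\,2^{m-1}\Delta_n.$$
An empirical minimizer thus has excess risk at most $(6\delta+2)/m+e\,2^m\Delta_n$.

Apply this with $m'=\min\{m,\lceil\frac14\log n\rceil\}$ in place of $m$. Under the conditions of Theorem 4, we have $\delta\le m'$ and $2^{m'}\mathbb E\Delta_n\lesssim n^{-1/5}$. The expected excess risk is therefore $\lesssim\delta/m+\delta/\log n$. ∎
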